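# Conditional Feature Screening When the Marginal Utility Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-SIRS procedure ranks predictors by their averaged squared conditional correlation with indicators of the response, given an exposure variable. This utility is exactly zero for many active predictors, including pure interactions and symmetric variance effects. We determine where the procedure ranks such a predictor. The rank is governed by a second functional $\tau$, which enters through the bias of the kernel estimator and equals one for noise. Let $h$ be the bandwidth and $p$ the number of predictors. If $h\log p\to0$, the predictor precedes all the noise when $\tau>1$ and follows all of it when $\tau<1$. For $h\asymp n^{-\theta}$ with $\theta<1/2$, we find the exact value of $h\log p$ at which sure screening stops. We then characterize when $\tau>1$ is guaranteed in Gaussian pairwise interaction models. A localized C-SIRS, or C-SIRS itself with an irrelevant exposure, retains every active predictor for all coefficients and error distributions if and only if the interaction graph is bipartite. This needs no heredity and no moments of the error, and it allows $\log p=n^{1-\epsilon}$.

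**KEY WORDS:** conditional screening; interaction screening; large deviations; sure screening property.

## 1. Introduction

Feature screening reduces an ultrahigh dimensional regression by ranking the predictors one at a time. It was introduced for linear models by Fan and Lv (2008), and the SIRS procedure of Zhu et al. (2011) removed the need for a model. Effects that vary with an exposure variable $u$ were treated by Liu et al. (2014), Fan et al. (2014) and Wen et al. (2018). Zhou et al. (2018) proposed C-SIRS, whose utility $\omega_k$ averages the squared conditional correlation between $X_k$ and $I(Y\le y)$ given $u$. Later robust conditional procedures include those of Xia (2021) and Tong et al. (2023). The sure screening theorems in this literature assume a positive lower bound on the utilities of the active predictors.

However, $\omega_k$ vanishes whenever $E(X_k\mid Y,u)=E(X_k\mid u)$. For independent symmetric predictors, this happens in models as simple as $Y=\gamma(u)X_1X_2+\varepsilon$ and $Y=|X_1|\varepsilon$. The usual remedy is to change the index. Jiang and Liu (2014) use inverse variances, Fan et al. (2016) and Kong et al. (2017) use squared variables, and omnibus dependence measures also give these predictors positive utility. We ask a different question: *where does C-SIRS rank an active predictor whose utility is zero?*

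One would expect such a predictor to be lost among the noise. In fact it typically goes to one end of the list. Within a kernel window its sample correlation is asymptotically centered, but its variance differs from that of a noise predictor. Averaging the squares over about $1/h$ windows estimates this variance consistently. Theorem 1 identifies the resulting second utility $\tau_k$ and proves sure screening when $\tau_k>1$. Theorem 2 gives the exact dimension threshold, and the exponential order of the rank beyond it. Theorem 3 characterizes the interaction graphs for which screening succeeds under every error distribution. To our knowledge, earlier analyses of conditional screening give no guarantee at zero utility. For comparison, interaction pursuit (Fan et al., 2016) covers all graphs, but its theory assumes exponential-type error tails and reaches $\log p=o(n^{1/7})$ for Gaussian predictors.

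Several ingredients have precedents. A bias of order $1/(nh)$ in squared kernel statistics is classical (Härdle and Mammen, 1993). In screening, the bias of averaged local estimates has been treated as an error to remove (Li et al., 2020). DiCiccio and Romano (2017) study the variance of the sample correlation of uncorrelated but dependent variables. Large deviations of Gaussian quadratic forms, including the effect of outlying eigenvalues, are due to Bryc and Dembo (1997) and Bercu et al. (1997). Giné and Mason (2004) use related moderate deviations for kernel estimators. We pass to non-Gaussian predictors by a relative-error form of Lindeberg's replacement method.

Section 2 defines the second utility and states the theorems. Section 3 works out examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2. Conditional Ranking and Screening at Zero Utility

### 2.1. Some Preliminaries

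We observe independent copies $(\mathbf x_i,Y_i,u_i)$, $i=1,\dots,n$, of $(\mathbf x,Y,u)$, where $\mathbf x=(X_1,\dots,X_p)^{\rm T}$ and $u\in[0,1]$. The response depends on $\mathbf x$, given $u$, only through the active predictors $\mathbf x_{\mathcal A}$. The finite set $\mathcal A$ and the law of $(\mathbf x_{\mathcal A},Y,u)$ are fixed, while $p$ grows with $n$. The *null* predictors are indexed by
$$\mathcal N=\{k: X_k\text{ and }Y\text{ are independent given }u\}.$$
They may depend on $u$ and on each other. Write $X_k=\mu_k(u)+\sigma_k(u)e_k$, where $E(e_k\mid u)=0$ and $E(e_k^2\mid u)=1$. Let $F_u$ and $F$ be the conditional and marginal distribution functions of $Y$. Let $\mathcal F$ be the $\sigma$-field generated by all the $(Y_i,u_i)$.

Put $K_h(t)=K(t/h)/h$ and $w_{ji}=K_h(u_i-u_j)/\sum_{i'}K_h(u_{i'}-u_j)$. Let $\widehat\Omega_k(u_j,y)$ be the correlation of $X_{ik}$ and $I(Y_i\le y)$ under the weights $w_{j1},\dots,w_{jn}$, with $0/0=0$ throughout. Define
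$$\widehat\omega_k=\frac1n\sum_{j,l}\pi_{jl}\widehat\Omega_k^2(u_j,Y_l),\qquad T_k=\frac{nh\,\widehat\omega_k}{\kappa},\qquad \kappa=\int K^2 .$$
The screened set $\widehat{\mathcal A}$ indexes the $d$ largest $\widehat\omega_k$. We treat two choices of weights together.

* **C-SIRS**, the estimator of Zhou et al. (2018), has $\pi_{jl}=1/n$. Here we put $\nu_u=F$.
* **Localized C-SIRS** has $\pi_{jl}=w_{jl}$, so the cut points $Y_l$ come from the current window. Here we put $\nu_u=F_u$.

Let $V=\nu_u(Y)$, $G_u(v)=\Pr(V\le v\mid u)$ and
$$Z(v)=\frac{I(V\le v)-G_u(v)}{[G_u(v)\{1-G_u(v)\}]^{1/2}},\qquad 0<v<1 .$$
The population utility is $\omega_k=E\int_0^1E^2\{e_kZ(v)\mid u\}\,dv$. It is zero if and only if $E(e_k\mid Y,u)=0$. We define the **second utility** by
$$\tau_k=\int_0^1\!\!\int_0^1E\{e_k^2Z^2(v)\mid u\}\,dv\,du\ \in(0,\infty].$$
Null predictors have $\tau_k=1$. In general, let $F_u^*(y)=E\{e_k^2I(Y\le y)\mid u\}$. Expanding $Z^2$ gives
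$$\tau_k-1=\int_0^1\!\!\int\frac{(1-2F_u)(F_u^*-F_u)}{F_u(1-F_u)}\,d\nu_u\,du. \tag{2.1}$$
Thus $\tau_k>1$ when weighting by $e_k^2$ moves the response away from its median. When $\nu_u=F_u$, we also have
$$\int_0^1Z^2(v)\,dv=J(V),\qquad J(v)=-1-\log\{v(1-v)\}. \tag{2.2}$$

### 2.2. Theoretical Properties

We use the following conditions, in which $C_0\ge3$ is a constant.

* **(C1)** *(The Kernel)* $K$ is a symmetric Lipschitz density supported on $[-1,1]$.
* **(C2)** *(The Exposure)* The density $f$ of $u$ is continuous and positive on $[0,1]$.
* **(C3)** *(The Response)* Each $F_u$ is continuous and strictly increasing on $\mathbb R$. Both $F_u(y)^{1/2}$ and $\{1-F_u(y)\}^{1/2}$ are Lipschitz in $u$, uniformly in $y$.
* **(C4)** *(The Bandwidth)* $h\asymp n^{-\theta}$ with $0<\theta<1$. Unless all the $\mu_k$ are constant, $\theta>1/5$.
* **(C5)** *(The Predictors)* For all $k$ and $u$, $E\{\exp(e_k^2/C_0)\mid u\}\le2$, and $1/\sigma_k$, $|\sigma_k'|$, $|\mu_k'|$ and $|\mu_k''|$ are at most $C_0$.
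* **(C6)** *(The Tails)* The function $\ell(y)=\sup_u\big(-\log[F_u(y)\{1-F_u(y)\}]\big)$ satisfies $\sup_uE\{\ell^2(Y)\mid u\}<\infty$.

These conditions need only hold after some strictly increasing transformation of $Y$. Condition (C6) is used only to bound $T_k$ from above for active $k$, so no sure screening statement needs it. It is automatic when $Y$ is independent of $u$. Limits of random quantities are in probability.

**Theorem 1 (The Second Utility).** *Assume (C1)–(C5). The following hold for both versions of the procedure.*

*(a) If $h\log p\to0$, then $\max_{k\in\mathcal N}|T_k-1|\to0$.*

*(b) If $k\in\mathcal A$ and $\omega_k>0$, then $T_k\to\infty$.*

*(c) If $k\in\mathcal A$ and $\omega_k=0$, then $\Pr(T_k>t)\to1$ for every $t<\tau_k$. If (C6) also holds, then $\tau_k<\infty$ and $T_k\to\tau_k$.*

*In particular, suppose that $h\log p\to0$ and that each $k\in\mathcal A$ has $\omega_k>0$ or $\tau_k>1$. With probability tending to one, all active predictors precede all null predictors, so that $\mathcal A\subseteq\widehat{\mathcal A}$ whenever $d\ge p-|\mathcal N|$.*

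**Remark 1.** Part (a) also covers predictors that differ from a null predictor satisfying (C5) by at most $\rho_n\|\mathbf e_{\mathcal A}\|$, where $nh\rho_n^2\to0$. For example, let $(e_1,\dots,e_p)$ be normal and independent of $u$. Suppose its covariance matrix has bounded norm and is nonsingular on $\mathcal A$. Regression on $\mathbf e_{\mathcal A}$ shows that all but $O(\rho_n^{-2})$ predictors are covered. The customary size $d=[n/\log n]$ then suffices, even if no predictor is exactly null.

To describe larger dimensions, let $R_u$ be the operator on $L^2(0,1)$ with kernel $E\{Z(v)Z(v')\mid u\}$. Its eigenvalues $\lambda_1(u)\ge\lambda_2(u)\ge\cdots$ sum to one. Let $b_K$ be the squared operator norm on $L^2(0,\infty)$ of the half-line smoother
$$(W_+g)(s)=\int_0^\infty K(s-t)g(t)\,dt\Big/\int_0^\infty K(s-t)\,dt .$$
Put $\Lambda=\max\{\sup_u\lambda_1(u),\,b_K\lambda_1(0),\,b_K\lambda_1(1)\}$ and $\widehat K(\xi)=\int e^{i\xi t}K(t)\,dt$. Define
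$$L(s)=-\frac1{4\pi}\int_0^1\!\!\int_{\mathbb R}\sum_{r\ge1}\log\{1-2s\lambda_r(u)\widehat K^2(\xi)\}\,d\xi\,du,\qquad
\mathcal I(t)=\sup_{s<1/(2\Lambda)}\{s\kappa t-L(s)\}.$$
The function $L$ is strictly convex, with $L'(-\infty)=0$ and $L'(0)=\kappa$. Hence $\mathcal I$ is finite and convex on $(0,\infty)$, vanishes only at $1$, and tends to $\mathcal I(\infty)=\infty$.

**Theorem 2 (The Exact Threshold).** *Assume (C1)–(C5) with $\theta<1/2$. Uniformly in $k'\in\mathcal N$,*
$$h\log\Pr(T_{k'}\ge t\mid\mathcal F)\to-\mathcal I(t)\quad(t>1),\qquad h\log\Pr(T_{k'}\le t\mid\mathcal F)\to-\mathcal I(t)\quad(0<t<1). \tag{2.3}$$
*Suppose further that $h\log|\mathcal N|\to c_0\in(0,\infty)$. Let $k\in\mathcal A$ have $\omega_k=0$, and let $\mathcal M_k$ be the number of $k'\in\mathcal N$ with $\widehat\omega_{k'}\ge\widehat\omega_k$.*

*(a) If $\tau_k>1$ and $c_0<\mathcal I(\tau_k)$, then $\Pr(\mathcal M_k=0)\to1$.*

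*(b) Assume (C6), and that the null predictors are pairwise independent given $(Y,u)$. If $\tau_k\ge1$ and $c_0>\mathcal I(\tau_k)$, then $h\log\mathcal M_k\to c_0-\mathcal I(\tau_k)$.*

*(c) Assume (C6). If $\tau_k<1$, then $\mathcal M_k/|\mathcal N|\to1$. If also $c_0<\mathcal I(\tau_k)$, then $\Pr(\mathcal M_k=|\mathcal N|)\to1$.*

For $\tau_k>1$, the transition therefore occurs at $\log|\mathcal N|=\mathcal I(\tau_k)/h$. Below it the predictor precedes every null predictor. Above it no model size polynomial in $n$ retains the predictor. The threshold does not depend on the distributions of the null predictors. When $\nu_u=F_u$, the eigenvalues are $\lambda_r=1/\{r(r+1)\}$ (Anderson and Darling, 1952), and $\mathcal I$ depends only on $K$.

It remains to decide when $\tau_k>1$. Consider the varying coefficient interaction model
$$Y=\alpha(u)+\sum_{k\in\mathcal A}\beta_k(u)X_k+\sum_{\{k,k'\}\in\mathcal E}\gamma_{kk'}(u)X_kX_{k'}+\varepsilon. \tag{2.4}$$
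Given $u$, the $e_k$ with $k\in\mathcal A$ are independent standard normal variables, independent of $\varepsilon$. Each $k\in\mathcal A$ occurs in a term whose coefficient is nonzero on a set of positive measure. The *interaction graph* is $(\mathcal A,\mathcal E)$. A squared term is a loop, which counts as an odd cycle.

**Theorem 3 (Interactions).** *Consider model (2.4) under (C2) and (C3).*

*(a) Let the interaction graph be bipartite. For localized C-SIRS, every $k\in\mathcal A$ has $\omega_k>0$ or $\tau_k>1$. The same holds for C-SIRS if $Y$ is independent of $u$, or if each $F_u$ is symmetric and unimodal.*

*(b) Let the graph contain an odd cycle, and let $k$ lie on that cycle. There is a model with this graph in which $\omega_k=0$ and $\tau_k<1$ for both versions. Its coefficients are constant, $u$ is independent of $(\mathbf x_{\mathcal A},\varepsilon)$, and $\varepsilon$ is a mixture of two normal distributions.*

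By Theorem 1, part (a) gives sure screening for $\log p=o(n^\theta)$, with $\theta$ arbitrarily close to one. In part (b), the predictor is ranked below every null predictor. An exposure independent of $Y$ can always be generated at random. Conditioning on pure noise therefore makes C-SIRS an interaction screen.

Condition (C3) is mild in (2.4). It holds if the coefficients are Lipschitz and $\varepsilon$ is independent of $u$, with a positive density of finite Fisher information, as for Cauchy errors. Indeed, the Hellinger distance between $F_u$ and $F_{u'}$ is then $O(|u-u'|)$, and it bounds both increments in (C3).

## 3. Worked Examples

**Example 1 (Variance effects).** Let $Y=\alpha(u)+g(|e_k|,u)\varepsilon$ with $g>0$ almost surely, and assume (C3). Given $u$, let $e_k$ and $\varepsilon$ be independent and symmetric, with $|e_k|$ nondegenerate and $\varepsilon$ having a positive density. Symmetry gives $\omega_k=0$. For $t>0$,
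$$(F_u^*-F_u)\{\alpha(u)\pm t\}=\mp\tfrac12\operatorname{cov}\big[e_k^2,\ \Pr\{|Y-\alpha(u)|>t\mid e_k,u\}\ \big|\ u\big]. \tag{3.1}$$
Two strictly increasing functions of $|e_k|$ have positive covariance. By (2.1), $\tau_k>1$ if $g$ is strictly increasing in $|e_k|$, and $\tau_k<1$ if it is strictly decreasing.

For instance, let $Y=\varepsilon/|X_k|$, where $\varepsilon$, $X_k$ and $u$ are independent and the first two are standard normal. Then $Y$ is Cauchy and $E(X_k^2\mid Y)=2/(1+Y^2)=1-\cos(2\pi V)$. By (2.2),
$$\tau_k=1-\frac1\pi\int_0^{2\pi}\frac{\sin t}{t}\,dt\approx0.549 .$$
When $h\log p\to0$, this strong variance effect is ranked after all the noise.

**Example 2 (Pure interactions).** Let $Y=\alpha(u)+\gamma(u)e_1\cdots e_r+\varepsilon$ with $r\ge2$, where $\gamma$ is not almost everywhere zero, and assume (C3). Given $u$, let $e_1,\dots,e_r,\varepsilon$ be independent and symmetric, with each $|e_k|$ nondegenerate. Let the density of $\varepsilon$ be strictly decreasing on $(0,\infty)$. Then $\omega_k=0$ for $k\le r$. The probability in (3.1) is strictly increasing in $|e_k|$ whenever $\gamma(u)\ne0$, so $\tau_k>1$. Thus C-SIRS screens a product of any order, without normality.

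For an exact value, take $Y=X_1X_2+X_3X_4$ with standard normal predictors independent of each other and of $u$. Then $Y$ is standard Laplace. By (C.1) below, $F_u^*$ is the convolution of two such laws, with upper tail $(2+y)e^{-y}/4$ for $y>0$. Formula (2.1) gives
$$\tau_k=1-\int_0^{1/2}\frac{1-2q}{1-q}\log(2q)\,dq=2-\frac{\pi^2}{12}+\frac{(\log2)^2}{2}\approx1.418 .$$

For the Epanechnikov kernel, $\kappa=3/5$ and $\int(K*K)^2=167/385$. When $\nu_u=F_u$, it follows that $L''(0)=2(167/385)(\pi^2/3-3)$, and $\mathcal I(t)\approx0.72(t-1)^2$ near $t=1$.

## 4. A Brief Discussion

The ranking produced by C-SIRS is not determined by its population utility. Among predictors of zero utility it follows $\tau_k$, which comes from the diagonal terms of the estimator. These are the terms that a debiased estimator would delete. They can rescue an interaction, and they can also send a variance effect to the bottom of the list.

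The results are asymptotic, and we report no simulations. The constants in Section 3 suggest that $1/h$ must be roughly ten times $\log p$ before a moderate effect precedes all the noise. We therefore do not claim that C-SIRS outperforms a dedicated interaction screen in small samples. For $\theta\ge1/2$, Theorem 1 applies but the exact threshold remains open, because the local variance estimates can then contribute to the large deviations.

## Appendix: Proof of Theorems

### Appendix A: Proof of Theorem 1

Write $m=nh$. Constants $C$ and $c$ do not depend on $n$, on the predictor, or on the trimming level $\eta$ below. A subscript marks any further dependence. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

Let $D_h(s)=\int_0^1K_h(s-u)\,du$ and $\widehat F_j(y)=\sum_iw_{ji}I(Y_i\le y)$. Since $m/\log n\to\infty$, Bernstein's inequality and a union bound give the following standard approximations, uniformly in the indices:
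$$\frac1n\sum_iK_h(u_i-u_j)=f(u_j)D_h(u_j)+o(1),\qquad \sup_y|\widehat F_j(y)-F_{u_j}(y)|=o(1), \tag{A.1}$$
$$\sum_jw_{ji}w_{ji'}=\frac{1}{n\{f(u_i)f(u_{i'})\}^{1/2}}\int_0^1\frac{K_h(s-u_i)K_h(s-u_{i'})}{D_h^2(s)}\,ds+o(1/m). \tag{A.2}$$
The supremum over $y$ is handled by monotonicity on a grid of quantiles. Likewise, $\sum_jw_{ji}=1+o(1)$ for $u_i\in[2h,1-2h]$.

We work on an event that depends only on $\mathbf u=(u_1,\dots,u_n)$ and has probability tending to one. On it, $w_{ji}\le C/m$, and every interval of length $2h$ contains at most $Cm$ of the $u_i$. In particular, $\sum_jw_{ji}\le C$.

Define
$$z_{jli}=\frac{I(Y_i\le Y_l)-\widehat F_j(Y_l)}{[\widehat F_j(Y_l)\{1-\widehat F_j(Y_l)\}]^{1/2}},\qquad\text{so that}\quad \sum_iw_{ji}z_{jli}=0,\quad\sum_iw_{ji}z_{jli}^2\le1 .$$
Let $A$ be the $\mathcal F$-measurable symmetric matrix of the quadratic form
$$Q(\mathbf e)=\sum_{j,l}\pi_{jl}\Big(\sum_iw_{ji}z_{jli}e_i\Big)^2 .$$
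Put $v_{jl}=\nu_{u_j}(Y_l)$ and $\mathcal S_\eta=\{(j,l):\eta\le v_{jl}\le1-\eta\}$, for fixed $\eta\in(0,1/2)$. A superscript $\eta$ restricts a sum over $(j,l)$ to $\mathcal S_\eta$. For $\tau_k$ and $R_u$, it restricts $v$ to $[\eta,1-\eta]$. Finally, define elements of $L^2([0,1]^2)$ by
$$\phi_i(s,v)=\frac{K_h(s-u_i)}{D_h(s)\{nf(u_i)\}^{1/2}}\,Z_i(v)\,I(\eta\le v\le1-\eta).$$

**Lemma 1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). *Let $e_1,\dots,e_n$ be independent, with mean zero, variance one and $E\exp(e_i^2/C_0)\le2$. Let $B$ be positive semidefinite, with $\|B\|\le\rho$ and $h\operatorname{tr}B\le\rho$. Then*
$$\Pr\big(h|\mathbf e^{\rm T}B\mathbf e-\operatorname{tr}B|>\delta\big)\le2\exp\{-ch^{-1}\min(\delta^2/\rho^2,\delta/\rho)\}.$$

This is their Theorem 1.1, combined with $\|B\|_2^2\le\|B\|\operatorname{tr}B$.

**Lemma 2.** *With probability tending to one,*
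$$\|A\|+h\operatorname{tr}A\le C,\qquad \|A-A^\eta\|+h\operatorname{tr}(A-A^\eta)\le C\eta,\qquad \max_{i,i'}|A^\eta_{ii'}|\le C_\eta/m. \tag{A.3}$$
*Moreover, $h\operatorname{tr}A\to\kappa$, and uniformly in $i,i'$,*
$$A^\eta_{ii'}=\langle\phi_i,\phi_{i'}\rangle+o(1/m)\,I(|u_i-u_{i'}|\le2h). \tag{A.4}$$

*Proof.* By (A.1) and the Glivenko–Cantelli theorem, the distribution with masses $\pi_{jl}$ at the points $v_{jl}$ converges to the uniform law. The convergence is in Kolmogorov distance, uniformly in $j$. Hence, for each $j$, the pairs outside $\mathcal S_\eta$ eventually have weight at most $3\eta$. Also,
$$\Big(\sum_iw_{ji}z_{jli}e_i\Big)^2\le\sum_iw_{ji}e_i^2,\qquad \sum_iw_{ji}^2z_{jli}^2\le C/m .$$
Summing these inequalities gives the first two bounds in (A.3).

On $[0,1]\times[\eta,1-\eta]$, the function $G_u(v)$ is uniformly continuous and bounded away from $0$ and $1$. Let $(j,l)\in\mathcal S_\eta$ and $w_{ji}>0$. Then (C3) gives $|\nu_{u_j}(Y_i)-V_i|\le Ch$. By (A.1), $|z_{jli}|\le C_\eta$, and $z_{jli}=Z_i(v_{jl})+o(1)$ unless $|v_{jl}-V_i|\le Ch$. The exceptional $l$ have total weight $o(1)$. The products $Z_iZ_{i'}$ have total variation at most $C_\eta$ on $[\eta,1-\eta]$. Therefore, uniformly over $w_{ji}w_{ji'}>0$,
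$$\sum_{l:(j,l)\in\mathcal S_\eta}\pi_{jl}z_{jli}z_{jli'}=\int_\eta^{1-\eta}Z_iZ_{i'}\,dv+o(1).$$
With (A.2), this proves (A.4) and the last bound in (A.3).

For $u_i\in[2h,1-2h]$,
$$\|\phi_i\|^2=\frac{\kappa}{mf(u_i)}\int_\eta^{1-\eta}Z_i^2\,dv. \tag{A.5}$$
The law of large numbers gives $h\operatorname{tr}A^\eta\to\kappa(1-2\eta)$. Letting $\eta\to0$ gives $h\operatorname{tr}A\to\kappa$. ∎

Now fix a predictor and drop its index $k$. Put $\xi_{ji}=\{X_i-\mu(u_j)\}/\sigma(u_j)$, and let $\widehat\sigma_j^2$ be the variance of $\xi_{j1},\dots,\xi_{jn}$ under the weights $w_{ji}$. Set
$$N_j=\sum_l\pi_{jl}\Big(\sum_iw_{ji}z_{jli}\xi_{ji}\Big)^2,\qquad N=\sum_jN_j .$$
Then $N_j\le\widehat\sigma_j^2$ and $\kappa T=h\sum_jN_j/\widehat\sigma_j^2$. Given $\mathbf u$, the $\xi_{ji}$ in window $j$ are independent and uniformly sub-Gaussian, with means $O(h)$ and second moments $1+O(h)$. For fixed $\delta>0$ and large $n$, Bernstein's inequality therefore gives
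$$\Pr(|\widehat\sigma_j^2-1|>t\mid\mathbf u)\le4\exp(-c_\delta mt),\qquad t\ge\delta. \tag{A.6}$$
For a null predictor, the same bound holds given $\mathcal F$.

Write $Q=Q(\mathbf e)$. Let $\widetilde Q$ be the same sum with $e_i$ replaced, in window $j$, by $\{\sigma(u_i)/\sigma(u_j)-1\}e_i$. These multipliers are $O(h)$. The argument for (A.3) shows that the matrix of $\widetilde Q$ satisfies Lemma 1 with $\rho=Ch^2$.

**Lemma 3.** *There is an $\mathcal F$-measurable $\Theta$, common to all predictors, such that $h\Theta\to0$ and*
$$|N^{1/2}-Q^{1/2}|\le\widetilde Q^{1/2}+\Theta^{1/2}.$$
*The inequality also holds when $N$, $Q$ and $\widetilde Q$ are restricted to $\mathcal S_\eta$ or to its complement.*

*Proof.* If all the means are constant, Minkowski's inequality gives the claim with $\Theta=0$. Otherwise expand $\mu(u_i)-\mu(u_j)=\mu'(u_j)(u_i-u_j)+O(h^2)$. The inequality then holds with
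$$\Theta=Ch^2\sum_{j,l}\pi_{jl}\Delta_{jl}^2+Cnh^4,\qquad \Delta_{jl}=\sum_iw_{ji}z_{jli}u_i/h .$$
It suffices to prove $E(\Delta_{jl}^2\mid\mathbf u)\le C(h^2+1/m)$, since then $E(h\Theta\mid\mathbf u)\le C(nh^5+h^2)\to0$.

Fix $j$ and $l$, and condition on $\mathbf u$ and $Y_l$. Consider only indices with $w_i=w_{ji}>0$. Put
$$t_i=\Big(u_i-\sum_{i'}w_{i'}u_{i'}\Big)\Big/h,\quad I_i=I(Y_i\le Y_l),\quad \widehat q=\sum_iw_iI_i,\quad D=\sum_iw_it_iI_i .$$
Then $\Delta_{jl}^2=D^2/\widehat q+D^2/(1-\widehat q)$. We bound the first term. The second is handled in the same way, with $1-I_i$ in place of $I_i$.

Let $q_i=EI_i$ and $q=E\widehat q$. We have $|D|\le2\widehat q$. Separating the cases $\widehat q\ge q/2$ and $\widehat q<q/2$ gives
$$D^2/\widehat q\le\{2D^2+8(\widehat q-q)^2\}/q .$$
The variances of $D$ and $\widehat q$ are at most $Cq/m$. Let $q_*=\min_{i\ne l}q_i$, so that $q_*\le2q$. Since $\sum_iw_it_i=0$, we have $ED=\sum_iw_it_i(q_i-q_*)$. For $i\ne l$, (C3) gives $0\le q_i-q_*\le Chq_i^{1/2}$. The square of the term with $i=l$ is at most $Cq/m$. Thus $(ED)^2\le Cq(h^2+1/m)$, as required. ∎

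*Proof of Theorem 1.* We prove the three parts in turn.

**Step 1: part (a).** For a null predictor, Lemma 1 applies given $\mathcal F$. Fix $\delta\in(0,1/2)$. By Lemmas 1–3, on an $\mathcal F$-event of probability tending to one, all null predictors satisfy
$$\Pr(|hN-\kappa|>\delta\mid\mathcal F)\le\exp(-c_\delta/h).$$
Let $\Gamma_j=(1+\widehat\sigma_j^2)I(|\widehat\sigma_j^2-1|>\delta)$ and $\Gamma=\sum_j\Gamma_j$. Since $N_j\le\widehat\sigma_j^2$,
$$\frac{hN-h\Gamma}{1+\delta}\le\kappa T\le\frac{hN}{1-\delta}+h\Gamma. \tag{A.7}$$
By (A.6), there is $s_\delta>0$ with $E\{\exp(s_\delta m\Gamma_j)\mid\mathcal F\}=1+o(1)$ uniformly.

Order the $u_j$ and split their ranks into residue classes modulo an integer $b\asymp m$. For $b/m$ large enough, the windows within each class are disjoint, so their $\Gamma_j$ are conditionally independent. Hölder's inequality over the $b$ classes gives
$$E\{\exp(s_\delta m\Gamma/b)\mid\mathcal F\}\le\{1+o(1)\}^{n/b}=\exp\{o(1/h)\}.$$
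Hence $\Pr(h\Gamma>\delta\mid\mathcal F)\le\exp(-c_\delta/h)$. A union bound and (A.7) prove (a).

The perturbation in Remark 1 changes $(hN)^{1/2}$ by at most $C\rho_n(h\sum_i\|\mathbf e_{i\mathcal A}\|^2)^{1/2}$. It changes each $\widehat\sigma_j$ by at most $C\rho_n\max_i\|\mathbf e_{i\mathcal A}\|$. Both bounds tend to zero and do not depend on the predictor. The argument for (A.7), with the same exceptional windows, then proves the remark.

**Step 2: part (b).** For a fixed predictor, (A.6) gives $\kappa T=hN\{1+o(1)\}$. If $\omega>0$, there is a smooth $g$, compactly supported in $(0,1)^2$, with $|g|\le1$ and $c_g=E\{e\int g(u,v)Z(v)\,dv\}>0$. By the Cauchy–Schwarz inequality,
$$(Q/n)^{1/2}\ge\frac1n\sum_ie_i\sum_{j,l}\pi_{jl}\,g(u_j,v_{jl})\,w_{ji}z_{jli}.$$
As in Lemma 2, the inner sum is $\int g(u_i,v)Z_i(v)\,dv+o(1)$, uniformly in $i$. The right side therefore tends to $c_g$. Since $\widetilde Q\le Ch^2\sum_ie_i^2$ and $\Theta/n\to0$, Lemma 3 shows that $N/n$ stays away from zero. Thus $T\to\infty$.

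**Step 3: part (c).** If $\omega=0$, the $e_i$ are independent and centered given $\mathcal F$. Put $\varsigma_i=E(e_i^2\mid Y_i,u_i)$. By (A.4), (A.5) and the law of large numbers,
$$h\sum_iA^\eta_{ii}e_i^2\to\kappa\tau^\eta .$$
The off-diagonal part of $hQ^\eta$ has conditional mean zero and conditional variance at most
$$C_\eta n^{-2}\sum_{i\ne i'}\varsigma_i\varsigma_{i'}I(|u_i-u_{i'}|\le2h)=O_P(h).$$
Also, $E(h\widetilde Q^\eta\mid\mathcal F)\le Ch^3\sum_iA_{ii}^\eta\varsigma_i=O_P(h^2)$. Lemma 3 gives $hN^\eta\to\kappa\tau^\eta$. Since $N\ge N^\eta$ and $\tau^\eta\uparrow\tau$, the first assertion follows.

Now assume (C6). The conditional mean of $h(Q-Q^\eta)+h(\widetilde Q-\widetilde Q^\eta)$ is at most
$$\frac Cn\sum_{(j,l)\notin\mathcal S_\eta}\pi_{jl}U_{jl},\qquad U_{jl}=\sum_iw_{ji}z_{jli}^2\varsigma_i. \tag{A.8}$$
The weights in $U_{jl}$ sum to at most one. They depend only on $\mathbf u$ and the indicators $I(Y_i\le Y_l)$. For any event $B$, Jensen's inequality and (C5) give $E(e^2\mid B,u)\le C_0\log\{2/\Pr(B\mid u)\}$. Conditioning on the indicators, we obtain
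$$E(U_{jl}\mid\mathbf u,Y_l)\le\varsigma_l+C\{1+\ell(Y_l)\}.$$
The right side has bounded second moment given $\mathbf u$. Membership in $\mathcal S_\eta$ depends only on $(u_j,Y_l)$. By the Cauchy–Schwarz inequality, the expectation of (A.8) is at most $C\{2\eta+o(1)\}^{1/2}$.

Lemma 3 now yields $\limsup_n\Pr\{h(N-N^\eta)>\delta\}\le C\eta^{1/2}/\delta$. In particular $hN$ is bounded in probability, which forces $\tau<\infty$. Letting $\eta\to0$ gives $T\to\tau$. ∎

### Appendix B: Proof of Theorem 2

**Lemma 4.** *If $\theta<1/2$, then $\|A\|\to\Lambda$ and, for each integer $r\ge1$,*
$$h\operatorname{tr}A^r\to a_r=\frac1{2\pi}\int\widehat K^{2r}(\xi)\,d\xi\int_0^1\operatorname{tr}R_u^r\,du .$$

*Proof.* The case $r=1$ is in Lemma 2. The error matrix in (A.4) has $O(m)$ nonzero entries in each row. Its operator norm is therefore $o(1)$, and its Hilbert–Schmidt norm is $o(h^{-1/2})$. The Gram matrix $(\langle\phi_i,\phi_{i'}\rangle)$ has the same nonzero eigenvalues as $\widehat\Sigma=\sum_i\phi_i\otimes\phi_i$. The $\phi_i$ are independent and identically distributed, so with $\Sigma=E\widehat\Sigma$,
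$$E\|\widehat\Sigma-\Sigma\|_2^2\le nE\|\phi_1\|^4\le C_\eta/(nh^2)\to0 .$$
Here $\Sigma=W_h\mathcal RW_h^*$. The operator $W_h$ has kernel $K_h(s-u)/D_h(s)$ in the first coordinate, and $\mathcal R$ applies $R_u^\eta$ at each $u$. The kernels of the $R_u^\eta$ are bounded by one and continuous in $u$. Thus $u\mapsto R_u^\eta$ is continuous in Hilbert–Schmidt norm.

*Traces.* For $r\ge2$, the kernel $k_h$ of $W_h^*W_h$ gives
$$\operatorname{tr}\Sigma^r=\int k_h(s_1,s_2)\cdots k_h(s_r,s_1)\operatorname{tr}(R^\eta_{s_1}\cdots R^\eta_{s_r})\,ds_1\cdots ds_r .$$
This kernel is $O(1/h)$, vanishes when $|s-s'|>2h$, and equals $(K*K)_h(s-s')$ away from the endpoints. Substitute $s_a=s_1+ht_a$ for $a\ge2$. Dominated convergence shows that $h\operatorname{tr}\Sigma^r$ tends to $a_r$, with $R_u^\eta$ in place of $R_u$.

*Norm.* Let $\Lambda^\eta$ be $\Lambda$ computed from the $R_u^\eta$. Choose finitely many Lipschitz functions $\chi_a$ on $[0,1]$, with short supports and $\sum_a\chi_a^2=1$. By Schur's test, $\|\chi_aW_h-W_h\chi_a\|=O(h)$. Hence
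$$\|W_h\mathcal R^{1/2}g\|^2=\sum_a\|W_h\mathcal R^{1/2}\chi_ag\|^2+O(h)\|g\|^2 .$$
On a support that avoids the endpoints, $W_h$ is eventually a convolution of norm at most one. On a support that contains an endpoint, it is a rescaled copy of $W_+$. Shrinking the supports gives $\limsup\|\Sigma\|\le\Lambda^\eta$.

For the reverse inequality, test $W_h\mathcal R^{1/2}$ on $g_0\{(u-u_0)/h\}\psi(v)$, where $\psi$ is a leading eigenfunction of $R_{u_0}^\eta$. For interior $u_0$, choose $g_0$ of compact support that nearly attains the norm one of convolution by $K$. For an endpoint, choose it to nearly attain the norm of $W_+$ or its reflection. Thus $\|\Sigma\|\to\Lambda^\eta$.

*Transfer to $A$.* For self-adjoint $B_1,B_2$ and $r\ge2$, telescoping gives
$$|\operatorname{tr}B_1^r-\operatorname{tr}B_2^r|\le r\max_a\|B_a\|^{r-2}\max_a\|B_a\|_2\,\|B_1-B_2\|_2 .$$
All the operators above have norm $O(1)$ and Hilbert–Schmidt norm $O(h^{-1/2})$. The limits therefore pass from $\Sigma$ to $A^\eta$. Finally, $\|A-A^\eta\|\le C\eta$, $\|A-A^\eta\|_2\le C\eta h^{-1/2}$ and $\|R_u-R_u^\eta\|_2\le2\eta^{1/2}$. Letting $\eta\to0$ completes the proof. ∎

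**Lemma 5.** *Suppose $nh^2\to\infty$. Let $A$ be a nonrandom sequence of matrices with the limits in Lemma 4. Suppose that, for arbitrarily small $\eta$, there are matrices $0\le A^\eta\le A$ satisfying (A.3) for large $n$. Then $h\mathbf e^{\rm T}A\mathbf e/\kappa$ has the tail exponents in (2.3), uniformly over vectors $\mathbf e$ as in Lemma 1.*

*Proof.* **Step 1: Gaussian vectors.** This step follows Bercu et al. (1997). Let $\boldsymbol\zeta$ be standard normal, and let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $A$. The measures with masses $h\ell_i$ at $\ell_i$ have uniformly bounded supports. Their moments converge to $a_1,a_2,\dots$, so the measures converge weakly. Integrating $-\log(1-2s\ell)/(2\ell)$ against them gives
$$h\log E\exp(s\boldsymbol\zeta^{\rm T}A\boldsymbol\zeta)=-\frac h2\sum_i\log(1-2s\ell_i)\to L(s),\qquad s<s^*=1/(2\Lambda).$$
Chernoff's bound gives both upper bounds. The usual exponential change of measure gives the lower bounds when $0<\kappa t<x^*=L'(s^*-)$.

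If $\kappa t\ge x^*$, then $\mathcal I(t)=\mathcal I(x^*/\kappa)+s^*(\kappa t-x^*)$. Diagonalize $A$, and note that deleting $\ell_1$ does not change the limit $L$. The events
$$h\sum_{i\ge2}\ell_i\zeta_i^2\ge x^*-\delta,\qquad h\ell_1\zeta_1^2\ge\kappa t-x^*+\delta$$
are independent. Their exponents are $\mathcal I\{(x^*-\delta)/\kappa\}$ and $s^*(\kappa t-x^*+\delta)$. Letting $\delta\to0$ gives the remaining lower bound.

**Step 2: replacement.** Let $g$ be smooth, with compactly supported derivative. In this step constants may depend on $g$ and $\eta$. Write $\mathbf e^{\rm T}A^\eta\mathbf e=\|\sum_ie_i\mathbf b_i\|^2$. By (A.3), $\|\mathbf b_i\|^2\le C/m$ and $\sum_i\langle\mathbf y,\mathbf b_i\rangle^2\le C\|\mathbf y\|^2$ for all $\mathbf y$.

The first three derivatives of $\psi(\mathbf y)=h^{-1}g(h\|\mathbf y\|^2)$ have norms at most $Ch^{-1/2}$, $C$ and $Ch^{1/2}$. Let $\partial_i$ denote differentiation along $\mathbf b_i$, and put $\epsilon_n=(nh^2)^{-1/2}$. Then
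$$|\partial_i\psi|\le C\epsilon_n,\qquad|\partial_i^2\psi|\le C/m,\qquad|\partial_i^3\psi|\le C\epsilon_n/m .$$
Set $\Psi_i=\exp(\psi)\{(\partial_i\psi)^2+1/m\}$. For large $n$ it follows that
$$|\partial_i^3\exp(\psi)|\le C\epsilon_n\Psi_i,\qquad|\partial_i\log\Psi_i|\le C(\epsilon_n+m^{-1/2})\le1,\qquad\sum_i\Psi_i\le\frac Ch\exp(\psi). \tag{B.1}$$

Independently for each $i$, let $\widetilde e_i$ equal $e_i$ with probability $q$ and $\zeta_i$ otherwise. Put $\mathbf y=\sum_i\widetilde e_i\mathbf b_i$, $\mathbf y_i=\mathbf y-\widetilde e_i\mathbf b_i$ and $P(q)=E\exp\psi(\mathbf y)$. Then
$$P'(q)=\sum_iE\{\exp\psi(\mathbf y_i+e_i\mathbf b_i)-\exp\psi(\mathbf y_i+\zeta_i\mathbf b_i)\}.$$
In a Taylor expansion at $\mathbf y_i$, the terms of order at most two cancel. By (B.1) and the bound $E\{|e_i|^3\exp|e_i|\}\le C$, the remainder is at most $C\epsilon_nE\Psi_i(\mathbf y_i)$. Also,
$$E\Psi_i(\mathbf y)\ge E\Psi_i(\mathbf y_i)\,E\exp(-|\widetilde e_i|)\ge\exp(-1)\,E\Psi_i(\mathbf y_i).$$
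Summing over $i$ gives $|P'(q)|\le C\epsilon_nP(q)/h$. Hence $h|\log P(1)-\log P(0)|\le C\epsilon_n\to0$.

**Step 3: conclusion.** Fix $\delta>0$. By Lemma 1 and (A.3), for small enough $\eta$ the event $h\mathbf e^{\rm T}(A-A^\eta)\mathbf e>\delta$ has probability at most $2\exp(-3\|g\|_\infty/h)$. The same holds for $\boldsymbol\zeta$. Replacing $A^\eta$ by $A$ therefore changes each of $h\log P(0)$ and $h\log P(1)$ by at most $\delta\|g'\|_\infty+o(1)$. Consequently,
$$h\log E\exp\{g(h\mathbf e^{\rm T}A\mathbf e)/h\}-h\log E\exp\{g(h\boldsymbol\zeta^{\rm T}A\boldsymbol\zeta)/h\}\to0 .$$
Take $g$ nondecreasing, equal to $-M$ below $x-\delta$ and to $0$ above $x$. For any random variable $U$,
$$\Pr(U\ge x)\le E\exp\{g(U)/h\}\le\Pr(U\ge x-\delta)+\exp(-M/h).$$
Apply this with $x=\kappa t$ and with $x=\kappa t+\delta$. Take $M$ large and let $\delta\to0$. Step 1 and the continuity of $\mathcal I$ give the upper tail exponent. A nonincreasing $g$ gives the lower tail exponent. ∎

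*Proof of Theorem 2.* Every subsequence has a further subsequence along which the conclusions of Lemmas 2–4 hold almost surely, for all $r$ and for $\eta=1/3,1/4,\dots$. Along it, apply Lemma 5 conditionally on $\mathcal F$. This proves (2.3) with $hQ/\kappa$ in place of $T$.

For each $\delta>0$, Lemma 1 and (A.6) give, for null predictors,
$$\Pr\Big(h\widetilde Q>\delta\ \text{ or }\ \max_j|\widehat\sigma_j^2-1|>\delta\ \Big|\ \mathcal F\Big)\le2\exp(-c_\delta/h^3)+4n\exp(-c_\delta nh).$$
Since $\theta<1/2$, this is eventually smaller than $\exp(-M/h)$ for every $M$. Lemma 3 and the continuity of $\mathcal I$ now give (2.3).

For (a), choose $t\in(1,\tau_k)$ with $\mathcal I(t)>c_0$. By a union bound, no null statistic reaches $t$, with probability tending to one. Theorem 1(c) gives $\Pr(T_k>t)\to1$.

For (b), let $\mathcal M(t)$ count the null statistics that are at least $t$, where $t>1$ and $\mathcal I(t)<c_0$. Its conditional mean is $\exp[\{c_0-\mathcal I(t)+o(1)\}/h]$, and its conditional variance is at most this mean. Chebyshev's inequality gives $h\log\mathcal M(t)\to c_0-\mathcal I(t)$. By Theorem 1(c), with probability tending to one,
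$$\mathcal M(\tau_k+\delta)\le\mathcal M_k\le\mathcal M(\tau_k-\delta).$$
If $\tau_k=1$, use $|\mathcal N|$ as the upper bound. Now let $\delta\to0$.

For (c), choose $t\in(\tau_k,1)$, so that $\Pr(T_k<t)\to1$. By (2.3) and Markov's inequality, the fraction of null statistics below $t$ tends to zero. If $c_0<\mathcal I(\tau_k)$, choose $t$ with $\mathcal I(t)>c_0$ and use a union bound. ∎

### Appendix C: Proof of Theorem 3

The next lemma is a logarithmic analogue of the two-sample inequality of Lehmann (1951).

**Lemma 6.** *Let $Y$ have a continuous, strictly increasing distribution function $F$. Let $\Xi$ be symmetric and independent of $Y$. Then $EJ\{F(Y+\Xi)\}\ge1$, with equality only if $\Xi=0$ almost surely.*

*Proof.* Fix $w$, and put $G(y)=F(y-w)$ and $\chi(r)=r-1-\log r\ge0$. Tonelli's theorem gives $-\int\log F\,dG=\int(G/F)\,dF$. Since $-\int\log F\,dF=1$,
$$-\int\log F\,dG-\int\log G\,dF=2+\int\chi(G/F)\,dF .$$
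The same identity holds with $1-F$ and $1-G$ in the integrands. Adding the two identities yields
$$EJ\{F(Y+w)\}+EJ\{F(Y-w)\}=2+\int\Big\{\chi\Big(\frac GF\Big)+\chi\Big(\frac{1-G}{1-F}\Big)\Big\}dF .$$
The integral is positive when $w\ne0$. Averaging over the law of $\Xi$ proves the lemma. ∎

*Proof of Theorem 3.* **Step 1: the weighted law of the response.** Condition on $u$. Model (2.4) becomes
$$Y=a+\mathbf b^{\rm T}\mathbf e+\tfrac12\mathbf e^{\rm T}M\mathbf e+\varepsilon,\qquad \mathbf e=\mathbf e_{\mathcal A},$$
where $M$ is symmetric and vanishes off the edges of the graph. Let $\varphi$ be the characteristic function of $Y$, and let $H(t)=(\mathbf I-itM)^{-1}$. Gaussian integration gives
$$E\{e_k\exp(itY)\}=it\{H(t)\mathbf b\}_k\,\varphi(t),\qquad E\{e_k^2\exp(itY)\}=\big[H_{kk}(t)-t^2\{H(t)\mathbf b\}_k^2\big]\varphi(t).$$

Suppose $\omega_k=0$. For almost every $u$, the rational function $\{H(t)\mathbf b\}_k$ vanishes for small $t\neq0$, and hence identically. In particular $b_k=0$. Let $\lambda$ be a random eigenvalue of $M$, chosen with probabilities equal to the squared $k$th coordinates of an orthonormal eigenbasis. Then $E\lambda^r=(M^r)_{kk}$ and $H_{kk}(t)=E(1-it\lambda)^{-1}$. Thus $H_{kk}$ is the characteristic function of $\Xi$, the product of $\lambda$ and an independent standard exponential variable. We conclude that
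$$F_u^*\ \text{is the distribution function of }Y+\Xi,\quad\text{with }\Xi\text{ independent of }Y\text{ given }u. \tag{C.1}$$

**Step 2: part (a).** Suppose $\omega_k=0$. A bipartite graph has no closed walk of odd length. All odd moments of $\lambda$ therefore vanish, so $\lambda$ and $\Xi$ are symmetric. Moreover, $\Xi=0$ almost surely only if row $k$ of $M$ is zero. Together with $b_k=0$, this would make every coefficient involving $X_k$ vanish at $u$. Hence $\Xi$ is nondegenerate for a set of $u$ of positive measure.

If the localized version is used, or if $Y$ is independent of $u$, then $\nu_u=F_u$. By (2.2), (C.1) and Lemma 6,
$$\tau_k=\int_0^1E[J\{F_u(Y+\Xi)\}\mid u]\,du>1 .$$

If $F_u$ is symmetric and unimodal, no shift increases the probability of an interval centered at its median. By (C.1) and symmetry, $(1-2F_u)(F_u^*-F_u)\ge0$ everywhere. When $\Xi$ is nondegenerate, $F_u^*\ne F_u$, because their characteristic functions differ near zero. By continuity, the inequality is then strict on an interval. Formula (2.1) gives $\tau_k>1$.

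**Step 3: part (b).** Take $\mathbf x_{\mathcal A}=\mathbf e$ and $\alpha=0$. Give coefficient one to every edge and to the main effect of every isolated vertex, and set the other main effects to zero. Let $S$ be the resulting regression function. Since $M\mathbf b=0$ and $b_k=0$, we have $\{H(t)\mathbf b\}_k=0$. Thus $\omega_k=0$ for every error law. Since $k$ lies on an odd cycle, $(M^r)_{kk}>0$ for some odd $r$. Hence $\operatorname{Im}H_{kk}$ does not vanish identically near zero.

Let $\zeta$ be an independent standard normal variable, and let $F_0$ be the distribution function of $Y_0=S+\sigma\zeta$. Let $Y_0'$ be an independent copy of $Y_0$, and let $\varphi_S$ be the characteristic function of $S$. By (C.1) and Fourier inversion,
$$\delta_\sigma:=E\{(e_k^2-1)F_0(Y_0)\}=\Pr(Y_0-Y_0'+\Xi>0)-\frac12=\frac1\pi\int_0^\infty\exp(-\sigma^2t^2)\,|\varphi_S(t)|^2\,\frac{\operatorname{Im}H_{kk}(t)}{t}\,dt .$$
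By uniqueness of Laplace transforms, $\delta_\sigma\ne0$ for some $\sigma>0$. Fix such a $\sigma$. Since $J'(1/4)<0<J'(3/4)$, we can choose $v_0\in\{1/4,3/4\}$ with $J'(v_0)\delta_\sigma<0$.

For $0<q<1/8$, choose $z$ with $(1-q)\Phi(z)=v_0$, where $\Phi$ is the standard normal distribution function. Let $\varepsilon=\sigma\zeta$ with probability $q$, and $\varepsilon=R(\zeta-z)$ otherwise. As $R\to\infty$, the variable $F(Y)$ converges almost surely on each component:

* on the first, to $v_0+qF_0(Y_0)$;
* on the second, to $qI(\zeta>z)+(1-q)\Phi(\zeta)$, which is independent of $e_k$.

For every $R$, $F(Y)$ is uniform, so the variables $(e_k^2-1)J\{F(Y)\}$ are bounded in $L^2$. Therefore
$$\lim_{R\to\infty}(\tau_k-1)=q\,E\big[(e_k^2-1)J\{v_0+qF_0(Y_0)\}\big]=q^2J'(v_0)\delta_\sigma+O(q^3).$$
Taking $q$ small and then $R$ large gives $\tau_k<1$. In this model $Y$ is independent of $u$ and has a positive density. Hence (C3) and (C6) hold, and the two versions have the same $\tau_k$. ∎

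## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *The Annals of Mathematical Statistics*, 23:193–212.

Bercu, B., Gamboa, F., and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Processes and their Applications*, 71:75–90.

Bryc, W. and Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. *Journal of Theoretical Probability*, 10:307–332.

DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *Journal of the American Statistical Association*, 112:1211–1220.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70:849–911.

Fan, J., Ma, Y., and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. *Journal of the American Statistical Association*, 109:1270–1284.

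Fan, Y., Kong, Y., Li, D., and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli*, 10:721–752.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *The Annals of Statistics*, 21:1926–1947.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *The Annals of Statistics*, 42:1751–1786.

Kong, Y., Li, D., Fan, Y., and Lv, J. (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. *The Annals of Statistics*, 45:897–922.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *The Annals of Mathematical Statistics*, 22:165–179.

Li, X., Li, R., Xia, Z., and Xu, C. (2020). Distributed feature screening via componentwise debiasing. *Journal of Machine Learning Research*, 21(24):1–32.

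Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh dimensional covariates. *Journal of the American Statistical Association*, 109:266–274.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Tong, Z., Cai, Z., Yang, S., and Li, R. (2023). Model-free conditional feature screening with FDR control. *Journal of the American Statistical Association*, 118:2575–2587.

Wen, C., Pan, W., Huang, M., and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. *Statistica Sinica*, 28:293–317.

Xia, X. (2021). A robust partial correlation-based screening approach. arXiv:2107.11538.

Zhou, Y., Liu, J., Hao, Z., and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.

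Zhu, L. P., Li, L., Li, R., and Zhu, L. X. (2011). Model-free feature screening for ultrahigh-dimensional data. *Journal of the American Statistical Association*, 106:1464–1475.
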